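# Private Release of Kernel Mean Embeddings Without Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the kernels for which an $(\varepsilon,\delta)$-differentially private synthetic database can estimate the kernel mean embedding of every distribution at some rate. This is possible exactly when the set of mean embeddings admits random partitions into small cells that rarely separate nearby points. The condition replaces the compactness and support assumptions in the consistency theorem of Balog, Tolstikhin and Schölkopf. It can fail even for an analytic, shift-invariant kernel on the line. For the Gaussian and Matérn kernels on all of $\mathbb R^D$, with no assumption on the data, we show that the optimal error in fixed dimension is $\Theta\big(\sqrt{\ln(1/\delta)/(\varepsilon N)}\big)$ for $N$ records. We also find its dependence on $D$ up to a factor $(\ln\ln N)^{1/4}$.

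## 1 Introduction

We ask how much a curator must assume about the data before a private synthetic database can come with an accuracy guarantee. Balog et al. (2018) measure accuracy by the distance between kernel mean embeddings (KMEs) in a reproducing kernel Hilbert space (RKHS). Their main theorem gives consistency for a continuous kernel on a compact metric space, provided the synthetic points are drawn from a distribution whose support contains that of the data. Without public data, they obtain the rate $N^{-1/(D+1+c)}$ on bounded subsets of $\mathbb R^D$, and the rate $N^{-1/3}$ when random features approximate the kernel uniformly.

Much sharper rates are now known. Ding et al. (2026) give nearly minimax rates for the Gaussian and Matérn kernels on a cube. General query release mechanisms give bounds in terms of the size, covering numbers or Gaussian width of the set of feature vectors (Nikolov et al., 2013; Błasiok et al., 2019; Nikolov, 2023). All these guarantees need that set to be totally bounded, which excludes even the Gaussian kernel on $\mathbb R$. Under pure or concentrated privacy, packing arguments make this restriction necessary for uniform accuracy. Under approximate privacy it is not necessary, as sparse histograms show. To our knowledge, the right condition was not known.

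Our contributions are:

1. A necessary and sufficient condition on a bounded kernel with separable RKHS for a private convergence rate to exist (Theorem 5). When it holds, unweighted synthetic data are consistent uniformly over all distributions. When it fails, no rate is possible, even if the constants may depend on the distribution (Sections 3 and 4).
2. An algorithm whose error depends only on the local complexity of the kernel, and a lower bound showing that it is optimal for the usual radial kernels on $\mathbb R^D$ in every fixed dimension (Section 5).

## 2 Background

### 2.1 Differential Privacy

**Definition 1** (see Dwork and Roth, 2014). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if $\mathbb P[\mathcal A(\mathbf x)\in S]\le e^\varepsilon\,\mathbb P[\mathcal A(\mathbf x')\in S]+\delta$ for every event $S$, whenever $\mathbf x'$ arises from $\mathbf x$ by replacing one row.

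Iterating gives *group privacy*: if at most $j$ rows are replaced, then
$$\mathbb P[\mathcal A(\mathbf x)\in S]\le e^{j\varepsilon}\,\mathbb P[\mathcal A(\mathbf x')\in S]+je^{(j-1)\varepsilon}\delta.\tag{1}$$
A vector of $\ell_1$-sensitivity $\Delta$ is made $(\varepsilon,0)$-private by independent $\mathrm{Lap}(\Delta/\varepsilon)$ noise. For $\ell_2$-sensitivity $\Delta$ and $\varepsilon\le1$, isotropic Gaussian noise of variance exceeding $2\Delta^2\ln(1.25/\delta)/\varepsilon^2$ gives $(\varepsilon,\delta)$-privacy. Post-processing preserves privacy.

We use one known lower bound, for the *interior point problem*. Here $\log^*$ is the iterated logarithm.

**Theorem 2** (Bun et al., 2015, Theorem 3.2). *For every $N$ there is an integer $T=T(N)\ge2$, with $\log^*T=O(N)$, such that no $(1/5,\,1/(50N^2))$-private algorithm returns a point of $[\min\mathbf t,\max\mathbf t]$ with probability at least $3/4$ on every input $\mathbf t\in\{1,\dots,T\}^N$.*

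### 2.2 Kernels and Mean Embeddings

Throughout, $k$ is a kernel on a measurable space $\mathcal X$, with $k(x,x)\le1$, separable RKHS $\mathcal H$ and measurable feature map $\varphi(x)=k(x,\cdot)$. After rescaling, this covers every bounded continuous kernel on a separable metric space.

The KME of a distribution $P$ is $\mu_P=\int\varphi\,dP$, and $\mathcal M\subseteq\mathcal H$ is the set of all KMEs. The empirical KME of a database is $\hat\mu=\frac1N\sum_n\varphi(x_n)$. We use two elementary facts, the first for i.i.d. rows:
$$\mathbb E\|\hat\mu-\mu_P\|^2\le\frac1N,\qquad \|\mu_P-\mu_Q\|^2=\int(\mu_P-\mu_Q)\,d(P-Q).\tag{2}$$

Fix points $z_1,z_2,\dots$ whose features are dense in $\varphi(\mathcal X)$. Let $\mathcal M_0$ be the set of empirical KMEs of finite databases made of these points. It is countable, and dense in $\mathcal M$ by (2). Countable sets carry fixed public enumerations, and each element of $\mathcal M_0$ has a fixed representing database.

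## 3 Framework

### 3.1 Problem Formulation

The curator holds $N\ge2$ i.i.d. rows from an unknown $P$ and releases $\tilde\mu\in\mathcal H$. Our algorithms release $\tilde\mu$ as the KME of a synthetic database. Our lower bounds allow any output in $\mathcal H$. We always assume
$$0<\varepsilon\le1,\qquad 0<\delta\le N^{-2},\qquad L:=\ln(1/\delta).$$
In limits as $N\to\infty$, we fix $\varepsilon$ and a sequence $\delta=\delta_N$ with $L=o(N)$.

The *minimax error* $\mathcal R_N(k)$ is the infimum of those $r$ for which some $(\varepsilon,\delta)$-private algorithm has $\mathbb P[\|\tilde\mu-\mu_P\|>r]\le1/200$ for every $P$. A positive sequence $a_N\to0$ is a *private rate* for $k$ if some sequence of $(\varepsilon,\delta_N)$-private algorithms has $\|\tilde\mu-\mu_P\|=O_p(a_N)$ for each fixed $P$.

Consistency alone needs no compactness, continuity or support condition. A standard noisy histogram suffices.

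**Proposition 3.** *For every $k$, some $(\varepsilon,0)$-private algorithm releases a weighted synthetic database with $\mathbb E\|\tilde\mu-\mu_P\|\to0$ for every $P$.*

This does not tell the curator how many rows are enough. The question is whether the convergence can be given a rate.

### 3.2 Binnable Kernels

Random binning (Rahimi and Recht, 2007) partitions the input space at random. We apply the idea to the set of embeddings.

**Definition 4.** The kernel $k$ is $(\alpha,\eta)$-*binnable* if every finite $V\subseteq\mathcal M$ has a random partition such that

- every cell has diameter at most $\alpha$, and
- any two points at distance at most $\eta$ are separated with probability at most $\alpha$.

It is *binnable* if for every $\alpha\in(0,1)$ this holds for some $\eta>0$.

The following is our main result. All proofs are in Appendix A.

**Theorem 5.** *The following are equivalent.*

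*(a) $k$ is binnable.*

*(b) There are $(\varepsilon,\delta_N)$-private algorithms releasing unweighted synthetic databases with $\sup_P\mathbb E\|\tilde\mu-\mu_P\|\to0$.*

*(c) $k$ has a private rate.*

The existence of a rate therefore depends only on the metric space $\mathcal M$, and not on the admissible choice of $\varepsilon$ and $\delta_N$. Both consistency theorems of Balog et al. have hypotheses that make $\varphi(\mathcal X)$ totally bounded. All such kernels are binnable, as are many others (Corollary 13).

### 3.3 Obstructions to Private Release

The boundedness of the domain in the earlier rate results cannot simply be deleted.

**Proposition 6.** *There is a real-analytic, Lipschitz, characteristic, shift-invariant kernel on $\mathbb R$ that has no private rate.*

One might hope to replace Definition 4 by a combinatorial dimension, so that hardness at sample size $N$ is always witnessed by a subset of $\mathcal X$ whose size is bounded in terms of $N$. No such bound exists.

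**Proposition 7.** *Let $\varepsilon=1$ and $\delta=N^{-2}$. For all integers $N\ge2$ and $K\ge1$ there is a Gaussian kernel $k$ on a finite subset $\mathcal X$ of a Euclidean space such that*
$$\mathcal R_N(k)\ge\frac1{6400},\qquad\text{but}\qquad \mathcal R_N(k|_Y)\le C\Big(\frac{\ln N}{N}\Big)^{1/4}$$
*for every nonempty $Y\subseteq\mathcal X$ with $|Y|\le K$. The constant $C$ is absolute.*

## 4 Perturbation of a Vote Among Bins

Suppose $k$ is $(\alpha,\eta)$-binnable, where we may take $\eta\le\alpha$. A limiting argument gives a random partition of all of $\mathcal M_0$ with the two properties in Definition 4 (Appendix A.2).

> **Algorithm 1: release via random bins**
>
> 1. Draw such a partition $\Pi$ of $\mathcal M_0$, independently of the data.
> 2. Set $m=\lceil4+8L/\varepsilon\rceil$ and form $m$ disjoint blocks of $\lfloor N/m\rfloor$ rows.
> 3. Let $u_j$ be the first element of $\mathcal M_0$ within $\eta/3$ of the empirical KME of block $j$.
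> 4. Find a cell containing the largest number $v$ of the $u_j$.
> 5. If $v+\mathrm{Lap}(1/\varepsilon)>3m/4$, return the database representing the first element of that cell. Otherwise return a fixed default database.

Lines 2–4 follow the sample-and-aggregate method (Nissim et al., 2007). Line 5 is a stability test in the manner of Dwork and Lei (2009).

**Proposition 8.** *If $N\ge m\lceil9/(\alpha\eta^2)\rceil$, then for every $P$ the output of Algorithm 1 satisfies $\|\tilde\mu-\mu_P\|\le2\alpha$ with probability at least $1-16\alpha-\delta$.*

**Proposition 9.** *Algorithm 1 is $(\varepsilon,\delta)$-private.*

The harder direction is the converse, which has the following finite-sample form.

**Theorem 10.** *If $\alpha\in(0,1)$ and $\mathcal R_N(k)<\alpha/3200$, then $k$ is $(\alpha,\eta)$-binnable for an $\eta>0$ that depends only on $N$ and $\alpha$ and satisfies $\log^*(\alpha^3/\eta)=O(N)$.*

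Privacy relates the outputs on distributions that are close in total variation. Binning concerns distributions that are close in $\mathcal H$, and these can be mutually singular. We connect the two with a random walk. If binning fails, then $\mathcal M$ carries a reversible walk with tiny steps whose transition operator is a strict contraction on every small ball. Suppose we feed $N$ positions of this walk to an accurate algorithm. The contraction prevents the output from being plausible for two disjoint time intervals. The output therefore reveals an interior point of the $N$ sampling times, contradicting Theorem 2.

## 5 Perturbation Near the Data

For explicit rates we use a more direct algorithm. For $t\in(0,1]$, call a countable set $\mathcal Z\subseteq\mathcal X$ a *$t$-net* if every $x\in\mathcal X$ has some $z\in\mathcal Z$ with $\|\varphi(x)-\varphi(z)\|^2\le t$, and all the sets
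$$U(z)=\{z'\in\mathcal Z:|k(z,z')|>t\},\qquad z\in\mathcal Z,$$
are finite. Let $g$ be a centred Gaussian process with covariance $k$. The *local width* of the net is
$$W=\sup_{z\in\mathcal Z}\ \mathbb E\max_{z'\in U(z)}|g(z')|,$$
where an empty maximum is $0$. It can be finite even when $g$ is almost surely unbounded. Assume that it is finite, and put
$$\sigma=\frac{3\sqrt{\ln(2.5/\delta)}}{\varepsilon N},\qquad b=\sigma\Big(W+\sqrt{2\ln(16N/\delta)}\Big).$$

> **Algorithm 2: release via a thresholded Gaussian process**
>
> 1. Round each $x_n$ to the first $\bar x_n\in\mathcal Z$ with $\|\varphi(x_n)-\varphi(\bar x_n)\|^2\le t$. Let $\bar\mu$ be the empirical KME of the rounded rows.
> 2. On $U=\bigcup_nU(\bar x_n)$, compute $f=\bar\mu+\sigma g$.
> 3. Set $F(z)=f(z)$ if $z\in U$ and $|f(z)|>b+t$. Set $F(z)=0$ for all other $z\in\mathcal Z$.
> 4. Return the first database in $\mathcal Z^N$ whose empirical KME $\tilde\mu$ satisfies $\sup_{\mathcal Z}|\tilde\mu-F|\le2b+t$, or a default database if there is none.

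Line 2 uses the noise of Hall et al. (2013). The set $U$ depends on the private data, and the threshold in line 3 hides this dependence, as in sparse histogram mechanisms (Korolova et al., 2009; Wilkins et al., 2024). Line 4 only uses $F$.

**Theorem 11.** *On every database, Algorithm 2 has $\|\tilde\mu-\hat\mu\|\le\sqrt{8b}+3\sqrt t$ with probability at least $1-\delta/8$. For an absolute constant $C$,*
$$\sup_P\mathbb E\|\tilde\mu-\mu_P\|\le C\sqrt{t+\frac{W\sqrt L+L}{\varepsilon N}}.$$

**Proposition 12.** *Algorithm 2 is $(\varepsilon,\delta)$-private.*

**Corollary 13.** *(i) If $\varphi(\mathcal X)$ is totally bounded, then $k$ is binnable.*

*(ii) Let $\mathcal X\subseteq\mathbb R^D$ and $\|\varphi(x)-\varphi(y)\|\le A\|x-y\|^s$ for some $A,s>0$. Suppose that for each $t>0$ there is $\rho(t)<\infty$ with $|k(x,y)|\le t$ whenever $\|x-y\|>\rho(t)$. Then $k$ is binnable, and*
$$\mathcal R_N(k)\le C_{A,s}\sqrt{\frac{\sqrt{DL\ln(2+\rho(1/N))}+L}{\varepsilon N}}.$$

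Part (ii) includes the Lipschitz kernels on bounded sets treated by Balog et al. It also applies on all of $\mathbb R^D$, where we have a corresponding lower bound.

**Theorem 14.** *Let $k(x,y)=\int e^{-\gamma\|x-y\|^2}\lambda(d\gamma)$ on $\mathbb R^D$, where $\lambda$ is a probability measure on $(0,\infty)$. Put $n_0=(\sqrt{DL}+L)/\varepsilon$. If $N\ge\max\{n_0,10^4\}$, then*
$$\mathcal R_N(k)\ge c_\lambda\sqrt{n_0/N},$$
*where $c_\lambda>0$ depends only on $\lambda$. Moreover, every private rate for $k$ satisfies $a_N=\Omega(\sqrt{L/N})$.*

The Gaussian, Laplace and Matérn kernels have this form and satisfy Corollary 13(ii) with $\rho(1/N)=O(\ln N)$. For these kernels, in the range of Theorem 14,
$$c\,\frac{\sqrt{DL}+L}{\varepsilon N}\ \le\ \mathcal R_N(k)^2\ \le\ C\,\frac{\sqrt{DL\ln\ln N}+L}{\varepsilon N},\tag{3}$$
with constants depending only on the bandwidth and smoothness. Since $L\ge2\ln N$, in every fixed dimension
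$$\mathcal R_N(k)=\Theta\Big(\sqrt{\frac{\ln(1/\delta)}{\varepsilon N}}\Big).$$
The same fixed-dimension rate holds for rational quadratic kernels, for which $\ln(2+\rho(1/N))=O(L)$. In particular, the non-private rate $N^{-1/2}$ cannot be attained privately for all distributions on $\mathbb R^D$.

*Remark 15.* If $k\ge0$, line 4 can be replaced by a convex quadratic program. Minimise $\|\sum_zw_z\varphi(z)\|^2-2\sum_zw_zF(z)$ over weights $w\ge0$ on the finite set $\{F\ne0\}$ with $\sum_zw_z\le1$, and release the weighted points. Theorem 11 and Proposition 12 remain valid. For the kernels above and fixed $D$, the program has size polynomial in $N$.

## 6 Related Work

Ding et al. (2026) show that on $[-1,1]^D$ the optimal distance to the empirical KME is, up to logarithms, $(\varepsilon N)^{-1}$ for the Gaussian kernel and $(\varepsilon N)^{-\min\{1,1/2+\nu/D\}}$ for the Matérn kernel of smoothness $\nu$. We do not improve these rates on the cube. Our results remove the bounded domain and track the dimension. Kreačić et al. (2023) build synthetic data from partitions of a bounded region. Private kernel density estimation (Wagner et al., 2023) allows unbounded domains, but controls the error at each fixed query point rather than in RKHS norm.

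Theorem 5 resembles the characterisation of private learnability by the Littlestone dimension (Alon et al., 2019; Bun et al., 2020), which also has an iterated logarithm in its lower bound. Bun et al. (2023) relate privacy to replicability, a notion of stability between samples from the same distribution. Binning asks for stability between different distributions. Nissim et al. (2016) use random partitions to locate clusters privately in Euclidean space, and reduce the interior point problem to cluster location on the line.

Random partitions of small diameter are a classical tool (Bartal, 1996), and Definition 4 is a small-scale analogue of Property A (Yu, 2000). Passing from sets with small boundary to random partitions, by peeling and duality, follows Brodzki et al. (2013) and Elek (2021). The new step in Theorem 10 is obtaining those sets from a private algorithm. Propositions 6 and 7 build on the spaces without Property A of Nowak (2007) and Arzhantseva et al. (2012).

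The proof of Theorem 14 uses fingerprinting (Bun et al., 2014; 2017) and row duplication (Steinke and Ullman, 2016). Peter et al. (2024) similarly combine several hard instances in lower bounds for clustering.

## 7 Discussion

We characterised the kernels that admit a private rate, and found that rate for the standard radial kernels on $\mathbb R^D$. Two quantitative gaps remain. For general kernels, Proposition 8 is polynomial in $1/\eta$, while Theorem 10 involves only its iterated logarithm. When $D$ grows, the bounds on $\mathcal R_N(k)$ in (3) can differ by a factor $(\ln\ln N)^{1/4}$. We also make no claim of efficiency in high dimension: Algorithm 1 is an existence result, and the net in Algorithm 2 is exponentially large in $D$.

## Appendix A: Proofs

### A.1 Noisy Histogram: Consistency

**Proof of Proposition 3.** Let $M=\lceil\sqrt N\rceil$. Assign each row to the point among $z_1,\dots,z_M$ with the nearest feature, breaking ties by index. Give each $z_m$ its relative frequency plus independent $\mathrm{Lap}(2/(\varepsilon N))$ noise as its weight. This is $(\varepsilon,0)$-private. By (2) and the triangle inequality, with $X\sim P$,
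$$\mathbb E\|\tilde\mu-\mu_P\|\le N^{-1/2}+\mathbb E\min_{m\le M}\|\varphi(X)-\varphi(z_m)\|+\frac{2M}{\varepsilon N}.$$
The middle term tends to $0$ by dominated convergence. ∎

### A.2 Algorithm 1 (Random Bins): Accuracy and Differential Privacy

We first construct $\Pi$. Partition the first $j$ elements of $\mathcal M_0$ as in Definition 4, and leave the others as singletons. The equivalence relations whose classes have diameter at most $\alpha$ form a closed subset of the compact metrisable space $\{0,1\}^{\mathcal M_0\times\mathcal M_0}$. The laws of our partitions therefore have a weakly convergent subsequence. Separation of a given pair is a clopen event, so the limit has both required properties.

**Proof of Proposition 8.** Fix $u\in\mathcal M_0$ within $\eta/3$ of $\mu_P$. By (2) and Markov's inequality, the KME of block $j$ is farther than $\eta/3$ from $\mu_P$ with probability at most $\alpha$. Otherwise $\|u_j-u\|\le\eta$. As $\Pi$ is independent of the data, $u_j$ misses the cell of $u$ with probability at most $2\alpha$.

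By Markov's inequality, that cell receives at least $7m/8$ votes with probability at least $1-16\alpha$. The test then fails with probability at most $e^{-\varepsilon m/8}\le\delta$. If it passes, the output is within $\alpha+\eta/3\le2\alpha$ of $\mu_P$. ∎

**Proof of Proposition 9.** Fix $\Pi$ and two neighbouring databases. At most one vote differs, so $v$ changes by at most $1$.

If $v>m/2+1$ for either database, then the same cell has a strict majority for both. The output is then the same function of $v+\mathrm{Lap}(1/\varepsilon)$, and the Laplace guarantee applies.

Otherwise, each run returns the default except with probability at most $e^{-\varepsilon(m/4-1)}\le\delta$. The two output laws are then within $\delta$ in total variation. ∎

### A.3 Necessity of Binning

An *$r$-averager* is an algorithm whose $N$ rows are distributions $Q_1,\dots,Q_N$ on $\mathcal X$, with two properties. It is $(\varepsilon/5,\delta/50)$-private under replacement of one $Q_n$. On every input, it returns a point within $r$ of $\frac1N\sum_n\mu_{Q_n}$ with probability at least $199/200$.

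**Lemma 16.** *Fix $P_0$ and $0<\tau\le1/200$. Suppose an $(\varepsilon,\delta)$-private algorithm has error at most $r$ with probability at least $199/200$ under every distribution $(1-\tau)P_0+\tau Q$. Then an $(r/\tau)$-averager exists.*

*Proof.* Run the algorithm on $N$ independent draws from $(1-\tau)P_0+\frac\tau N\sum_nQ_n$, and return $(\tilde\mu-(1-\tau)\mu_{P_0})/\tau$. Accuracy is immediate.

For privacy, let $p,p'$ be the probabilities of an output event before and after replacing $Q_1$. The number $J$ of draws taken from this component is $\mathrm{Bin}(N,\tau/N)$. The conditional probability $p_0$ of the event given $J=0$ is the same for both inputs.

Redrawing those $J$ rows from the rest of the mixture couples either sample with a sample conditioned on $J=0$. Applying (1) in both directions gives
$$p\le\mathbb E[e^{J\varepsilon}]p_0+\mathbb E[Je^{(J-1)\varepsilon}]\delta\le e^{2\tau\varepsilon}(p_0+\tau\delta),$$
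$$p'\ge\mathbb E[e^{-J\varepsilon}]p_0-\mathbb E[J]\delta\ge e^{-\tau\varepsilon}p_0-\tau\delta.$$
The first line uses the binomial generating function and $e^\varepsilon-1\le2\varepsilon$. The second uses Jensen's inequality. Hence $p\le e^{3\tau\varepsilon}(p'+2\tau\delta)\le e^{\varepsilon/5}p'+\delta/50$. ∎

**Lemma 17.** *If $a_N$ is a private rate, then there is a constant $C$ such that a $Ca_N$-averager exists for all large $N$.*

*Proof.* The distributions on $\mathcal X$ form a complete metric space under total variation. By assumption, this space is the union of the sets
$$\mathcal F_j=\big\{P:\ \mathbb P_P[\|\tilde\mu_N-\mu_P\|>ja_N]\le1/200\ \text{ for all }N\ge j\big\}.$$

Each $\mathcal F_j$ is closed. Indeed, let $P_i\to P$ with $P_i\in\mathcal F_j$, and fix $N\ge j$. Then $\mu_{P_i}\to\mu_P$, and the output laws converge in total variation. So $\mathbb P_P[\|\tilde\mu_N-\mu_P\|>ja_N+\zeta]\le1/200$ for every $\zeta>0$, and we let $\zeta\downarrow0$.

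By Baire's theorem, some $\mathcal F_j$ contains a ball around some $P_0$. For small enough $\tau$, this ball contains $(1-\tau)P_0+\tau Q$ for every $Q$. Lemma 16 gives the claim with $C=j/\tau$. ∎

**Lemma 18.** *Let $\alpha\in(0,1)$ and let $T=T(N)$ be as in Theorem 2. Put*
$$\ell=\big\lceil8\alpha^{-2}\ln(64T^{3N/2})\big\rceil,\qquad\eta=\frac{\alpha}{8T\ell}.$$
*If an $(\alpha/16)$-averager exists, then $k$ is $(\alpha,\eta)$-binnable.*

*Proof.* Let $V\subseteq\mathcal M$ be finite and put $h=\alpha/2$. A *weighting* is a nonzero symmetric function $c:V\times V\to[0,\infty)$ that vanishes on pairs farther apart than $\eta$. Write $c(S,S')=\sum_{u\in S,v\in S'}c(u,v)$.

**Claim.** *For every weighting there is $S\subseteq V$ of diameter at most $\alpha$ with $c(S,V\setminus S)<h\,c(S,V)$.*

Suppose the claim fails for $c$. Normalise so that $c(V,V)=1$, put $\pi(u)=c(\{u\},V)$, and discard the points with $\pi(u)=0$. Then $K(u,v)=c(u,v)/\pi(u)$ is the transition matrix of a reversible walk with stationary law $\pi$ and steps of length at most $\eta$. Norms and inner products of functions on $V$ are taken in $L^2(\pi)$.

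*Step 1: the walk contracts on small sets.* This is Cheeger's argument. Let $S$ have diameter at most $\alpha$, and let $f\ge0$ be supported on $S$. Applying the failure of the claim to the level sets of $f^2$ gives
$$\sum_{u,v}c(u,v)\,|f(u)^2-f(v)^2|=2\int_0^\infty c(\{f^2>s\},\{f^2\le s\})\,ds\ge2h\|f\|^2.$$
By Cauchy–Schwarz, the square of the left side is at most
$$\Big(\sum_{u,v}c(u,v)(f(u)-f(v))^2\Big)\Big(\sum_{u,v}c(u,v)(f(u)+f(v))^2\Big)=4\big(\|f\|^4-\langle f,Kf\rangle^2\big).$$
Thus $\langle f,Kf\rangle\le\sqrt{1-h^2}\,\|f\|^2$. The operator $K_S=\mathbf 1_SK\mathbf 1_S$ is self-adjoint with nonnegative entries, so its norm is determined by nonnegative $f$. Hence
$$\|K_S\|\le e^{-h^2/2}=e^{-\alpha^2/8}.\tag{4}$$

*Step 2: an algorithm for the interior point problem.* Identify each point of $V$ with a fixed distribution having that KME. Let $\mathcal B$ be the averager followed by rounding, within $\alpha/16$, to a countable dense subset of $\mathcal H$.

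Run the stationary walk independently of the input, and let $Z_j$ be its position at time $j\ell$, for $1\le j\le T$. The whole trajectory has diameter at most $T\ell\eta=\alpha/8$. For $\mathbf s\in\{1,\dots,T\}^N$ define
$$\nu_{\mathbf s}(y)=\mathbb P\big[\mathcal B(Z_{s_1},\dots,Z_{s_N})=y\mid Z\big]\cdot\mathbf 1\Big[\max_n\|y-Z_{s_n}\|\le\alpha/4\Big].$$
This depends on the walk only through $Z_{s_1},\dots,Z_{s_N}$. An accurate output is within $\alpha/8$ of their average, hence within $\alpha/4$ of each of them. Therefore
$$15/16\le\sum_y\nu_{\mathbf s}(y)\le1.\tag{5}$$

On input $\mathbf t$, compute $y=\mathcal B(Z_{t_1},\dots,Z_{t_N})$. With $\theta=1/(16T^N)$, call $\mathbf s$ *plausible* if $\nu_{\mathbf s}(y)\ge\theta\max_{\mathbf s'}\nu_{\mathbf s'}(y)$. Return the least value of $\max\mathbf s$ over all plausible $\mathbf s$.

Changing one $t_n$ changes one row given to $\mathcal B$, and the answer is a function of $(Z,y)$. So this algorithm is $(1/5,1/(50N^2))$-private.

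*Step 3: the algorithm succeeds.* It can fail only if $\mathbf t$ is implausible, or if some plausible $\mathbf s$ has $\max\mathbf s<\min\mathbf t$. In the first case $\nu_{\mathbf t}(y)\le\theta\sum_{\mathbf s}\nu_{\mathbf s}(y)$. In the second case $\nu_{\mathbf s}(y)\ge\theta\nu_{\mathbf t}(y)$, so $\nu_{\mathbf t}(y)\le\theta^{-1/2}\sqrt{\nu_{\mathbf s}(y)\nu_{\mathbf t}(y)}$. By (5), the failure probability is at most
$$\frac1{16}+\theta T^N+\theta^{-1/2}\sum_{\mathbf s:\,\max\mathbf s<\min\mathbf t}\ \sum_y\mathbb E\sqrt{\nu_{\mathbf s}(y)\nu_{\mathbf t}(y)}.\tag{6}$$

Fix such an $\mathbf s$, let $i=\max\mathbf s$ and $j=\min\mathbf t$, and put
$$f_y(u)=\mathbb E\big[\sqrt{\nu_{\mathbf s}(y)}\mid Z_i=u\big],\qquad g_y(v)=\mathbb E\big[\sqrt{\nu_{\mathbf t}(y)}\mid Z_j=v\big].$$
By the Markov property, the expectation in (6) equals $\langle f_y,K^{(j-i)\ell}g_y\rangle$.

The function $f_y$ vanishes at distance more than $\alpha/4$ from $y$. A path of $(j-i)\ell$ steps from its support therefore stays in $S_y=\{u\in V:\|u-y\|\le\alpha/2\}$, so we may replace $K$ by $K_{S_y}$.

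Jensen's inequality and (5) give $\sum_y\|f_y\|^2\le1$ and $\sum_y\|g_y\|^2\le1$. By (4) and Cauchy–Schwarz, the sum over $y$ in (6) is at most $e^{-\alpha^2\ell/8}\le1/(64T^{3N/2})$. There are at most $T^N$ choices of $\mathbf s$, and $\theta^{-1/2}=4T^{N/2}$. Thus (6) is at most $3/16<1/4$. This contradicts Theorem 2 and proves the claim.

*Step 4: from the claim to a random partition.* Given a weighting $c$, make the set $S$ from the claim a cell and remove it. Repeat with the restriction of $c$ to the remaining points until that restriction vanishes. Make the remaining points singletons.

Charge each separated pair to the first removed cell containing one of its points. The total weight of separated ordered pairs is then at most $2h\sum_Sc(S,V)\le\alpha\,c(V,V)$.

Thus, for every distribution on pairs at distance at most $\eta$, some partition into cells of diameter at most $\alpha$ separates the random pair with probability at most $\alpha$. There are finitely many pairs and partitions. The minimax theorem therefore gives one random partition that works for every such pair. ∎

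**Proof of Theorem 10.** Lemma 16 with $\tau=1/200$ gives an $(\alpha/16)$-averager. Apply Lemma 18, and note that $\alpha^3/\eta=O(NT\ln T)$ and $\log^*T=O(N)$. ∎

**Proof of Theorem 5.** Assume (a). Since $L=o(N)$, the condition of Proposition 8 holds for each fixed $\alpha$ and all large $N$. The error never exceeds $2$, so its expectation is then at most $34\alpha+2\delta_N$ for every $P$. Letting $\alpha\to0$ slowly enough, and using Proposition 9, gives (b).

Markov's inequality gives (b) ⇒ (c), with $a_N=1/N+\sup_P\mathbb E\|\tilde\mu-\mu_P\|$.

Assume (c) and fix $\alpha$. For large $N$, Lemma 17 gives an $(\alpha/16)$-averager. Lemma 18 then gives (a). ∎

### A.4 Algorithm 2 (Thresholded Gaussian Process): Rates and Differential Privacy

For a centred Gaussian vector with variances at most $1$, the maximum absolute coordinate exceeds its mean by more than $u$ with probability at most $e^{-u^2/2}$ (Boucheron et al., 2013, Chapter 5). So if $U^*$ is a union of at most $2N$ sets $U(z)$, then
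$$\mathbb P\big[\sigma\max_{U^*}|g|>b\big]\le\delta/8.\tag{7}$$
Also, $|\bar\mu|\le t$ on $\mathcal Z\setminus U$ by the definition of $U$.

**Proof of Theorem 11.** By (7), with probability at least $1-\delta/8$ we have $\sigma|g|\le b$ on $U$. Then $|F-\bar\mu|\le b$ where $F\ne0$, and $|\bar\mu|\le2b+t$ where $F=0$. Hence the rounded database is feasible in line 4, and the output satisfies $|\tilde\mu-\bar\mu|\le4b+2t$ on $\mathcal Z$.

Both databases lie in $\mathcal Z$, so (2) gives $\|\tilde\mu-\bar\mu\|^2\le8b+4t$. Since $\|\bar\mu-\hat\mu\|\le\sqrt t$, the first claim follows. Consequently
$$\mathbb E\|\tilde\mu-\mu_P\|\le\sqrt{8b}+3\sqrt t+\delta/4+N^{-1/2}.$$
As $\delta\le N^{-2}$, we have $b=O\big((W\sqrt L+L)/(\varepsilon N)\big)$, which gives the second claim. ∎

**Proof of Proposition 12.** It suffices to show that $F$ is private. For neighbouring databases with sets $U,U'$ and functions $F,F'$, let $U^*=U\cup U'$. Let $F_*,F_*'$ be the results of lines 2–3 when both runs use $U^*$.

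On $U^*$, the function $\bar\mu+\sigma g$ can be generated by projecting $\bar\mu$ onto the span of $\varphi(U^*)$, adding isotropic Gaussian noise of variance $\sigma^2$, and evaluating. The two projections differ by at most $2/N$. Hence $F_*$ and $F_*'$ satisfy the inequality of Definition 1 with parameters $(\varepsilon,\delta/2)$.

If $\sigma|g|\le b$ on $U^*$, no point of $U^*\setminus U$ passes the threshold in the first run, so $F=F_*$. Likewise $F'=F_*'$. By (7), for every event $S$,
$$\mathbb P[F\in S]\le e^\varepsilon\big(\mathbb P[F'\in S]+\delta/8\big)+\delta/2+\delta/8\le e^\varepsilon\,\mathbb P[F'\in S]+\delta.\qquad∎$$

**Proof of Corollary 13.** Suppose that for every $t$ there is a $t$-net of finite local width. Letting $t\to0$ slowly enough in Theorem 11 gives condition (b) of Theorem 5, so $k$ is binnable. In case (i) the nets can be chosen finite.

In case (ii), take one point of $\mathcal X$ from each cube of a sufficiently fine grid that meets $\mathcal X$. Each $U(z)$ is finite and lies in a Euclidean ball of radius $\rho(t)$. By comparing volumes, $\varphi(U(z))$ can be covered by $(1+2\rho(t)(A/u)^{1/s})^D$ balls of radius $u$. Dudley's entropy bound (Boucheron et al., 2013, Chapter 13) gives
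$$W\le1+C\int_0^2\sqrt{D\ln\big(1+2\rho(t)(A/u)^{1/s}\big)}\,du\le C_{A,s}\sqrt{D\ln(2+\rho(t))}.$$
So $k$ is binnable. The bound on $\mathcal R_N(k)$ follows from Theorem 11 with $t=1/N$ and Markov's inequality. ∎

**Proof of Remark 15.** The program only uses $F$, so privacy is unchanged. Write $\mu_w=\sum_zw_z\varphi(z)$ and suppose $\sigma|g|\le b$ on $U$. The objective is then within $2b$ of $\|\mu_w-\bar\mu\|^2-\|\bar\mu\|^2$.

The empirical weights of the rounded rows in $\{F\ne0\}$ are feasible. They leave the residual $r=\frac1N\sum_{n:F(\bar x_n)=0}\varphi(\bar x_n)$. Since $k\ge0$, we have $\|r\|^2\le\langle r,\bar\mu\rangle\le2b+t$. So the minimiser satisfies $\|\mu_w-\bar\mu\|^2\le6b+t$, which suffices for Theorem 11.

For the listed kernels, $\rho(1/N)$ and the inverse grid spacing are at most polynomial in $N$. For fixed $D$, so is $|U|$. ∎

### A.5 Radial Kernels: Lower Bound

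Assume the hypotheses of Theorem 14. Put $a=\int2\gamma e^{-2\gamma}\lambda(d\gamma)\in(0,1)$ and $c_1=\sqrt{a/1000}$. We first construct one hard block of rows.

**Lemma 19.** *There are an absolute constant $c>0$, an integer $n\in[cn_0,N]$, a finite $Y\subset\mathbb R^D$ and a random database in $Y^n$ with the following property. Every $(\varepsilon,\delta)$-private algorithm with output in $E=\operatorname{span}\varphi(Y)$ misses the empirical KME of this database by at least $c_1$ with probability at least $1/100$.*

*Proof.* Let $q=\lfloor L/(4\varepsilon)\rfloor$ and $r=\lfloor\sqrt{D/L}/40\rfloor$. Since $\delta\le N^{-2}\le10^{-8}$, we have $q\ge L/(8\varepsilon)$ and
$$Ne^{q\varepsilon}\delta\le\delta^{1/4}\le1/100.\tag{8}$$

*Case $r<16$.* Here $n_0\le641L/\varepsilon$, and we take $n=q$. As $k$ vanishes at infinity, there is a finite set $Y$ of at least $4e^{q\varepsilon}$ points whose features are at mutual distance at least $1$. The database consists of $q$ copies of a uniformly random $y\in Y$.

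The open balls of radius $1/2$ around the features are disjoint. Comparing with any fixed database by (1) and (8), the output lies in the correct ball with probability at most $e^{q\varepsilon}/|Y|+1/100<1/2$. This suffices, since $c_1<1/2$.

*Case $r\ge16$.* Take $n=rq\in[n_0/1280,\,n_0]$ and $Y=\{\pm D^{-1/2}\}^D$. Draw $p$ uniformly from $[-1,1]^D$. Given $p$, draw $X_1,\dots,X_r\in\{\pm1\}^D$ independently, each with independent coordinates and mean $p$. The database has $q$ copies of each $X_i/\sqrt D$. Let $\bar X=\frac1r\sum_iX_i$.

On $Y$ we have $k(x,y)=\int e^{-2\gamma}e^{2\gamma\langle x,y\rangle}\lambda(d\gamma)$. Expanding the exponential shows that $k(x,y)-a\langle x,y\rangle$ is positive semidefinite. So $\varphi(x)\mapsto\sqrt D\,x$ extends to a linear map on $E$ of norm at most $\sqrt{D/a}$. Apply this map to the output and clip to $[-1,1]^D$. The result $f$ satisfies
$$\|f-\bar X\|^2\le D\|\tilde\mu-\hat\mu\|^2/a.\tag{9}$$

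Suppose that $\mathbb E\|f-\bar X\|^2\le D/24$. As $\mathbb E\|\bar X-p\|^2=2D/(3r)\le D/24$, we get $\mathbb E\|f-p\|^2\le D/6$. Put $S_i=\langle f-p,X_i-p\rangle$. The derivative of the log-likelihood in $p_j$ is $\sum_i(X_{ij}-p_j)/(1-p_j^2)$. Integrating by parts,
$$\sum_i\mathbb ES_i=\sum_j\mathbb E\big[(1-p_j^2)\,\partial_{p_j}\mathbb E[f_j\mid p]\big]=2\,\mathbb E\langle p,f\rangle\ge\mathbb E\|p\|^2-\mathbb E\|f-p\|^2\ge\frac D6.$$

For an upper bound, let $f'$ be computed with $X_i$ replaced by a conditionally independent copy. Given $p$ and $f'$, the quantity $\langle f'-p,X_i-p\rangle$ is a sum of $D$ independent centred terms, each with range at most $4$. By Hoeffding's inequality it exceeds $u=\sqrt{8DL}$ with probability at most $\delta$.

The two databases differ in at most $q$ rows. Applying (1) conditionally on $p$ and all the samples gives $\mathbb P[S_i>u]\le2qe^{q\varepsilon}\delta$. Since $S_i\le4D$, inequality (8) yields
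$$\sum_i\mathbb ES_i\le ru+8Dne^{q\varepsilon}\delta\le\Big(\frac{\sqrt8}{40}+\frac8{100}\Big)D<\frac D6,$$
a contradiction.

Hence $\mathbb E\|f-\bar X\|^2>D/24$. As $\|f-\bar X\|^2\le4D$, this squared error is at least $D/1000$ with probability at least $(1/24-1/1000)/4>1/100$. Now apply (9). ∎

**Proof of Theorem 14.** Let $m=\lfloor N/n\rfloor$. Place independent copies of the hard block in $m$ translates of $Y$, and fill the remaining rows with a fixed point. Let $\Pi_j$ be the orthogonal projection onto the span of the features of the $j$th translate.

Translations are isometries of $\mathcal H$. As the translates move apart, the Gram matrix of the $m$ translated copies of an orthonormal basis of $E$ tends to the identity. So we can arrange that $\sum_j\|\Pi_jh\|^2\le2\|h\|^2$ for all $h\in\mathcal H$.

Run any $(\varepsilon,\delta)$-private algorithm and let $\Delta=\tilde\mu-\hat\mu$. Condition on all rows outside block $j$. Subtract their contribution from $\tilde\mu$, apply $\Pi_j$ and multiply by $N/n$. This is a private estimator for block $j$ with error $(N/n)\|\Pi_j\Delta\|$. By Lemma 19,
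$$\mathbb P\big[\|\Pi_j\Delta\|\ge c_1n/N\big]\ge1/100.$$
With probability greater than $1/200$, this event therefore occurs for at least $m/200$ blocks. Since $m\ge N/(2n)$, we then have $\|\Delta\|^2\ge c_1^2n/(800N)$.

An averager applied to point masses is such an algorithm. So every $r$-averager has $r\ge c_1\sqrt{n/(800N)}$. Lemma 16 with $\tau=1/200$ gives the bound on $\mathcal R_N(k)$. Lemma 17 gives the bound on private rates, since $n_0=o(N)$. ∎

### A.6 Obstructions

**Proof of Proposition 6.** Split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_R|=8R$. Let $B_j\in\{0,1\}$ be independent, with $\mathbb E(-1)^{B_j}=e^{-1/R}$ for $j\in I_R$. Put
$$t_j=2^{j^2},\qquad\Omega=\pi\sum_jB_j/t_j,\qquad k_1(x,y)=\mathbb E\cos(\Omega(x-y)).$$
As $\Omega$ is bounded, $k_1$ is a real-analytic, Lipschitz, shift-invariant kernel.

Modulo $2\pi$, the number $\Omega t_j$ is within $\pi4^{-j}$ of $\pi B_j$. For $\omega\subseteq I_R$ let $x_\omega=\sum_{j\in\omega}t_j$. Then, uniformly in $\omega,\omega'$ as $R\to\infty$,
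$$k_1(x_\omega,x_{\omega'})=e^{-|\omega\triangle\omega'|/R}+o(1).$$
So adjacent vertices of the cube $\{0,1\}^{I_R}$ have features at distance $o(1)$. For large $R$, every set $S$ of vertices with RKHS diameter at most $1/2$ has Hamming diameter at most $R$.

Such a set contains at most $R|S|$ edges. To see this, fix one vertex of $S$ and direct each edge towards it; every vertex then has out-degree at most $R$. The whole cube has $4R$ edges per vertex. So any partition into such sets separates at least $3/4$ of the edges, and any random partition separates some edge with probability at least $3/4$. Thus $k_1$ is not $(1/2,\eta)$-binnable for any $\eta>0$. By Theorem 5 it has no private rate.

Let $k$ be the average of $k_1$ and a Gaussian kernel. It is characteristic because the Gaussian kernel is. The map $k(x,\cdot)\mapsto k_1(x,\cdot)$ extends to a linear map of norm at most $\sqrt2$ that sends KMEs to KMEs. A private rate for $k$ would therefore give one for $k_1$. ∎

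**Proof of Proposition 7.** Let $\eta$ be given by Theorem 10 for $\alpha=1/2$. Choose an integer $R\ge2/\eta^2$ and put $G=4KR\lceil\ln N\rceil$. Let $\Gamma$ be a finite $5$-regular graph of girth greater than $G$ (Erdős and Sachs, 1963), with a base vertex $v_0$. We use its $\mathbb Z/2$-homology cover, following Arzhantseva et al. (2012).

Let $\mathcal X$ consist of the edge sets $\omega$ whose set of odd-degree vertices is $\{v_0\}\triangle\{v(\omega)\}$ for some vertex $v(\omega)$. Join $\omega$ to $\omega\triangle\{e\}$ for each edge $e$ at $v(\omega)$. This makes $\mathcal X$ a $5$-regular graph covering $\Gamma$, so its girth also exceeds $G$. Put $d(\omega,\omega')=|\omega\triangle\omega'|$ and $k=e^{-d/R}$. This is a Gaussian kernel on indicator vectors.

The graph distance in $\mathcal X$ is at least $d$. If $d(\omega,\omega')\le G$, then $\omega\triangle\omega'$ is a forest with at most two leaves. It is therefore a path from $v(\omega)$ to $v(\omega')$, and the two distances agree. Consequently every ball of radius $G/4$ induces a tree whose path metric is $d$.

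*The whole domain is hard.* Adjacent vertices have features within $\sqrt{2/R}\le\eta$. A set of RKHS diameter at most $1/2$ has $d$-diameter at most $R\le G/4$, so it induces a forest. A partition into such sets keeps fewer than $|\mathcal X|$ of the $5|\mathcal X|/2$ edges, and so separates more than half of them. Thus $k$ is not $(1/2,\eta)$-binnable, and Theorem 10 gives $\mathcal R_N(k)\ge1/6400$.

*Small subsets are easy.* Let $|Y|\le K$, and link points of $Y$ at distance at most $R\ln N$. Each linked component lies in a ball of radius $G/4$. Take a separate copy of this tree for each component. Attach an infinite ray to each copy and direct all edges towards the end of the ray, so that every vertex has a parent. Give the vertices integer levels that decrease by one from child to parent.

Put $s=\sqrt{\ln N/N}$, $h=\lceil sR\rceil$ and $\beta=e^{-h/R}$. Mark the vertices whose level is divisible by $h$. Let $a_0(y),a_1(y),\dots$ be the successive marked ancestors of $y$, allowing $y$ itself. With orthonormal vectors $e_v$ indexed by the vertices, define
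$$\psi(y)=\sqrt{1-\beta^2}\,\sum_{i\ge0}\beta^ie_{a_i(y)}.$$

Suppose $y,y'$ lie in one component and $a_i(y)=a_j(y')$ is their first common marked ancestor. Then $\langle\psi(y),\psi(y')\rangle=\beta^{i+j}$. Each of $y$, $y'$ and their lowest common ancestor is within $h-1$ of its first marked ancestor, so $|d(y,y')-(i+j)h|\le2(h-1)\le2sR$. For points in different components, the inner product is $0$ and $k\le1/N\le2s$. In both cases,
$$|k(y,y')-\langle\psi(y),\psi(y')\rangle|\le2s.\tag{10}$$

We can write $\psi(y)=\kappa\,p_y$, where $p_y$ is a probability vector and $\kappa^2=(1+\beta)/(1-\beta)\le4/s$. Replace each row $y$ by an independent draw from $p_y$. Run Algorithm 2 on these draws with the equality kernel on the vertices and $t=1/N$, for which $W\le1$. With probability at least $199/200$, this privately estimates $\int p_y\,dP(y)$ within $O(s)$ in $\ell_2$, and hence $\int\psi\,dP$ within $O(\sqrt s)$.

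Project the estimate onto the convex hull of $\psi(Y)$. This gives a distribution $Q$ on $Y$ with $\|\int\psi\,d(P-Q)\|^2=O(s)$. By (10),
$$\|\mu_P-\mu_Q\|^2\le\Big\|\int\psi\,d(P-Q)\Big\|^2+8s=O(s).$$
Releasing $Q$ gives $\mathcal R_N(k|_Y)=O\big((\ln N/N)^{1/4}\big)$. ∎
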